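\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{Sharp convergence rates for piecewise constant controllers, with an application to the Heston model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the loss incurred in a stochastic control problem when the controller may change only at multiples of a time step $h$. For uniformly elliptic problems with bounded coefficients and $C^{1,1}$ data the loss is $O(h)$, for any compact control set and with control in the diffusion coefficient. For possibly degenerate problems with bounded coefficients, Lipschitz data and finitely many control values it is $O(h^{1/2})$. Both exponents are optimal; the general bound known so far is $O(h^{1/4})$. We also obtain the rate $O(h)$ for the controlled Heston model with a $C^{1,1}$ terminal cost of suitable growth, when the correlation is zero, or lies in $(-1,1)$ and the strict Feller condition holds. The proofs use no regularity of the value function.
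\end{abstract}

\section{Introduction}

In Heston's model \cite{Heston} the variance of an asset follows a square-root diffusion. Barbu, Benazzoli and Di Persio \cite{BBD} multiply this variance by a control $u\in[a,b]$, which represents the intervention of a central bank. For a purely terminal cost their feedback is bang-bang. They expect it to switch finitely often, and for that reason they propose to use only controllers which are constant between the dates of a fixed partition. Example~\ref{ex:heston} below shows that infinitely many switches can be needed. The restriction therefore has a price, and we want to know how large it is.

The question arises for every controlled diffusion, since freezing the control is the first step of many numerical methods; see, e.g., \cite{RF,BCSW}. Let $V$ be the optimal cost and $V_h$ the optimal cost on a grid of step $h$. For Lipschitz data Krylov \cite{Krylov} proved $V_h-V\le Ch^{1/6}$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $Ch^{1/4}$. Both arguments mollify a value function and apply It\^o's formula. A Taylor expansion gives order one if the value function has four bounded space derivatives. However, even for uniformly parabolic Bellman equations the Hessian need not be Lipschitz \cite{CS}. Rates near $1/2$ are known for switching problems with positive switching costs \cite{GKP}, and first order results are known for deterministic systems \cite{Sandberg,SBD}. We know of no first order bound for a general controlled diffusion coefficient under hypotheses on the data alone.

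The aim of this paper is to prove such a bound. Our results are the following.
\begin{itemize}
\item Suppose the coefficients are bounded and Lipschitz in time, the data are $C^{1,1}$ in space, and the diffusion is uniformly elliptic, possibly only on a fixed subspace which contains its range. Then $V_h-V\le Ch$ for every compact control set. The value of the controlled Euler scheme also has error $O(h)$ (Theorem~\ref{thm:main}).
\item Under the Lipschitz hypotheses of \cite{Krylov,JPR}, without ellipticity, a control set with $K$ elements gives $V_h-V\le C\sqrt{Kh}$ (Theorem~\ref{thm:deg}).
\item In the Heston problem of \cite{BBD}, with a $C^{1,1}$ terminal cost of suitable growth, $V_h-V\le Ch$. For zero correlation no Feller condition is needed. For other correlations in $(-1,1)$ we assume the strict Feller condition (Theorem~\ref{thm:heston}).
\end{itemize}
Examples show that none of the three exponents can be raised.

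The method is a coupling. We write the noise as a sum of Brownian motions, each run on its own clock, so that the control acts on the speeds of the clocks. A grid system reads the same Brownian paths as a nearly optimal reference system. It stays slightly \emph{ahead} of the reference on every clock, and so it can copy the decisions of the reference without anticipating its own noise. We show that the clocks stay within $O(h)$ of each other. The states then differ by $O(\sqrt h)$, but this difference is centred up to $O(h)$ and costs only $O(h)$.

The representation by several clocks is due to Kurtz \cite{Kurtz}. Viewing a strategy as an increasing path of clocks, and approximating it by discrete paths, comes from the theory of multiparameter processes and bandits \cite{Walsh,Mandelbaum}. We decompose covariance matrices as in Motzkin and Wasow \cite{MW}. Our rounding of controls is related to sum-up rounding \cite{SBD} and to the linear dependence argument of \cite{BG}. What is new is the coupling in which the copy leads, and the estimate on its clocks.

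The paper is organized as follows. Section~\ref{sec:model} states the problem and introduces the clocks. Section~\ref{sec:pc} proves the two general theorems. Section~\ref{sec:heston} treats the Heston model, which is covered by neither of them.

\section{The control model and its clocks}\label{sec:model}

Let $U$ be a compact metric space and $W$ a multidimensional Brownian motion. Consider the system in $\R^d$ and the cost
\begin{equation}\label{eq:sys}
\begin{gathered}
dX_t=\mu(t,X_t,u_t)\,dt+\Sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x,\\
J(u)=\E\int_0^Tf(t,X_t,u_t)\,dt+\E g(X_T).
\end{gathered}
\end{equation}
Put $A=\Sigma\Sigma^\top$. We shall use the following hypotheses, in which all bounds are uniform in the remaining variables.
\begin{enumerate}[(i)]
\item $\mu,\Sigma,f$ are bounded and continuous, Lipschitz in $x$ and $\frac12$-H\"older in $t$. The function $g$ is Lipschitz.
\item $\mu,A,f$ are Lipschitz in $t$. The $x$-gradients of $\mu,A,f,g$ are Lipschitz in $x$.
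\item There are an orthogonal projection $\Pi$ and $c_0>0$ such that $c_0\Pi\le A\le c_0^{-1}\Pi$.
\end{enumerate}
Uniform ellipticity is the case $\Pi=\mathrm{Id}$. For $t>T$ the coefficients keep their values at $T$. Until Section~\ref{sec:heston}, the constants $C$ depend only on $T$, the dimensions and the bounds in the hypotheses.

Let $h=T/N$ and $t_n=nh$. We compare the values $V$ and $V_h$ of two problems.
\begin{description}
\item[(P)] Minimize $J(u)$ over $U$-valued processes which are progressively measurable for the filtration of $W$.
\item[(P$_h$)] Minimize $J(u)$ over those which are also constant on each $[t_n,t_{n+1})$.
\end{description}
Clearly $V\le V_h$. If $h/\delta$ is an integer, let $V_{h,\delta}$ be the value of (P$_h$) when the state equation and the running cost are replaced by their Euler approximations of step $\delta$. Under (i) the Euler scheme converges in $L^2$ uniformly in the control, and step controls are dense (see also \cite{Krylov}). Hence
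\begin{equation}\label{eq:limits}
V_{h,\delta}\to V_h,\qquad V_\delta\to V,\qquad V_{\delta,\delta}\to V\qquad\text{as }\delta\to0.
\end{equation}

\begin{remark}\label{rem:info}
In a problem on a grid, additional information does not lower the value, provided that each period has the prescribed conditional law given that information. Indeed, the cost depends only on the joint law of the states and controls at the grid times. This law can be reproduced by sampling each control from its conditional law given the states so far and the earlier controls, using independent uniform variables. Some fixed values of these variables give a cost no larger than the average. The resulting control is a Borel function of the states observed so far.
\end{remark}

\begin{lemma}\label{lem:MW}
There are vectors $e_1,\dots,e_m$, constants $0<\lambda_*\le\lambda^*$ and smooth functions $\lambda_i$ such that, whenever $c_0\Pi\le A\le c_0^{-1}\Pi$,
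\[
A=\sum_{i=1}^m\lambda_i(A)\,e_ie_i^\top,\qquad \lambda_*\le\lambda_i(A)\le\lambda^*.
\]
\end{lemma}
\begin{proof}
We work on the range of $\Pi$. Each positive definite matrix is interior to a cone generated by finitely many matrices $ee^\top$. Near it there is a decomposition with nonnegative affine coefficients. A partition of unity gives smooth coefficients $\lambda_i^0\ge0$ on $\{c_0\Pi/2\le A\le c_0^{-1}\Pi\}$. Take $\lambda_i(A)=\lambda_*+\lambda_i^0(A-\lambda_*\sum_je_je_j^\top)$ with $\lambda_*$ small.
\end{proof}

Let $B^1,\dots,B^m$ be independent Brownian motions. For $z\in[0,\infty)^m$ let $\F_z$ be the completed $\sigma$-field generated by $B^i(s)$, $s\le z^i$, $i\le m$. Vectors are ordered coordinatewise. A \emph{stopping point} is a random vector $\tau$ with $\{\tau\le z\}\in\F_z$ for all $z$, and $\F_\tau$ is defined in the usual way. We call the coordinates $\tau^i$ \emph{clocks}. The following standard facts are proved as for stopping times; see \cite[Sections 2.8 and 6.2]{EK} for the framework.
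\begin{enumerate}[(a)]
\item The processes $B^i(\tau^i+\cdot)-B^i(\tau^i)$ are independent Brownian motions, independent of $\F_\tau$.
\item If $\tau,\tau'$ are stopping points and $\xi$ is $\F_\tau$-measurable, then $\xi\one_{\{\tau\le\tau'\}}$ is $\F_{\tau'}$-measurable.
\item If $w\ge0$ is $\F_\tau$-measurable and $l$ is a finite stopping time of $(\F_{\tau+sw})_{s\ge0}$, then $\tau+lw$ is a stopping point.
\item Let $\HH^i_s$ be generated by $B^i$ up to time $s$ and by the whole paths of $B^j$, $j\ne i$. Then $B^i$ is an $\HH^i$-Brownian motion, $\tau^i$ is an $\HH^i$-stopping time, and $\F_\tau\subset\HH^i_{\tau^i}$.
\end{enumerate}

Write $\mathsf B(\tau)=\sum_ie_iB^i(\tau^i)$. Let $\tau\le\tau'$ be stopping points with $\E|\tau'-\tau|<\infty$. By (d), the increment $\mathsf B(\tau')-\mathsf B(\tau)$ has conditional mean zero given $\F_\tau$, and second moment at most $C\E|\tau'-\tau|$. Suppose that $\nabla g$ is bounded and Lipschitz. For any $\F_\tau$-measurable $\xi$ and any random vector $\iota$, Taylor's formula then gives
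\begin{equation}\label{eq:cost}
\bigl|\E\bigl[g\bigl(\xi+\iota+\mathsf B(\tau')-\mathsf B(\tau)\bigr)-g(\xi)\bigr]\bigr|\le C\,\E\bigl(|\iota|+|\tau'-\tau|\bigr).
\end{equation}

The next lemma says that an integral of Brownian increments over moving windows of length $\Gamma$ has size $\Gamma$, although each increment has size $\sqrt\Gamma$.

\begin{lemma}\label{lem:window}
Let $B$ be a Brownian motion in a filtration $\HH$. For $s\in[0,s_0]$, let $\tau_s\le\bar\tau_s$ be finite stopping times and let $H_s$ be $\HH_{\tau_s}$-measurable. Assume that these families are jointly measurable, $H$ is bounded and $\tau$ is nondecreasing. Let $\Gamma_s$ be a nondecreasing integrable process, not necessarily adapted, such that
\begin{equation}\label{eq:window}
\bar\tau_s-\tau_s\le\Gamma_s,\qquad \tau_{s'}<\bar\tau_s\ \Longrightarrow\ s'\le s+\Gamma_s.
\end{equation}
Let $\omega_s$ be the oscillation of $B$ on $[\tau_s,\bar\tau_s]$. Then, for $p\ge1$,
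\begin{gather}
\E\sup_{r\le s_0}\Bigl|\int_0^rH_s\bigl(B(\bar\tau_s)-B(\tau_s)\bigr)ds\Bigr|^{2p}
\le C_p\,\E\Bigl(\int_0^{s_0}H_s^2\,\Gamma_s(\Gamma_s+\omega_s^2)\,ds\Bigr)^p,\label{eq:win1}\\
\E[\omega_s^{2p}\mid\HH_{\tau_s}]\le C_p\,\E[\Gamma_s^p\mid\HH_{\tau_s}].\label{eq:win2}
\end{gather}
\end{lemma}
\begin{proof}
Estimate \eqref{eq:win2} is the Burkholder--Davis--Gundy inequality.

Let $S$ be a measurable set of indices such that $\tau_{s'}<\bar\tau_s$ for all $s,s'\in S$. By \eqref{eq:window} and the monotonicity of $\Gamma$, the diameter of $S$ is at most $\Gamma_s$ for every $s\in S$. So for any function $\psi$,
\begin{equation}\label{eq:CS}
\Bigl(\int_S\psi_s\,ds\Bigr)^2\le\int_S\Gamma_s\psi_s^2\,ds.
\end{equation}
The process $\phi(z)=\int_0^{s_0}H_s\one_{\{\tau_s<z\le\bar\tau_s\}}ds$ is predictable, and \eqref{eq:CS} gives $\int\phi^2dz\le\int H_s^2\Gamma_s^2ds$. By the stochastic Fubini theorem, the integral on the left of \eqref{eq:win1} equals
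\[
\int_0^{\tau_r}\phi\,dB+\int_{\{s\le r:\ \bar\tau_s>\tau_r\}}H_s\bigl(B(\bar\tau_s)-B(\tau_r)\bigr)ds.
\]
Apply the Burkholder--Davis--Gundy inequality to the first term. By \eqref{eq:CS}, the square of the second is at most $\int H_s^2\Gamma_s\omega_s^2ds$ for every $r$.
\end{proof}

\section{The piecewise constant controller}\label{sec:pc}

\begin{theorem}\label{thm:main}
Assume \textnormal{(i)--(iii)}. Then
\[
0\le V_h-V\le Ch,\qquad |V_{h,h}-V|\le Ch,
\]
where $C$ does not depend on $h$, $x$ or $U$.
\end{theorem}
\begin{proof}
We prove that, whenever $h/\delta$ and $h/\delta'$ are integers,
\begin{equation}\label{eq:key}
V_{h,\delta'}\le V_{\delta,\delta}+Ch,
\end{equation}
with $C$ independent of $\delta,\delta'$. This suffices by \eqref{eq:limits}. Letting $\delta,\delta'\to0$ gives $V_h\le V+Ch$. Taking $\delta'=h$ and $\delta\to0$ gives $V_{h,h}\le V+Ch$. Taking $\delta=h$ and $\delta'\to0$ gives $V\le V_h\le V_{h,h}+Ch$.

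Put $M=m+d+2$ and
\[
\Phi(t,x,u)=\bigl(1,\ \lambda_1(A),\dots,\lambda_m(A),\ \mu,\ f\bigr)(t,x,u)\in\R^M.
\]
This function is bounded and Lipschitz in $(t,x)$, and $\nabla_x\Phi$ is Lipschitz in $x$. We describe a system by the vector $\Theta=(t,\tau,I,F)$ formed by its time, clocks, accumulated drift and accumulated cost. Its state is $\mathsf X(\Theta)=x+I+\mathsf B(\tau)$, and it starts from $\Theta=0$. A step of length $\delta$ with an $\F_\tau$-measurable control $u$ is
\begin{equation}\label{eq:step}
\Theta\longmapsto\Theta+\delta\,\Phi(t,\mathsf X(\Theta),u).
\end{equation}
By (c) the new clocks form a stopping point. By (a) and Lemma~\ref{lem:MW}, the increment of the state given $\F_\tau$ is Gaussian with mean $\delta\mu$ and covariance $\delta A$. Thus \eqref{eq:step} realizes the Euler scheme.

By Remark~\ref{rem:info} we can realize in this way a \emph{reference system} $(X,u)$ with step $\delta$ and cost at most $V_{\delta,\delta}+h$. Let $\Theta_n,\tau_n,X_n$ be its values at time $t_n$, and let $\Phi_n=\Phi(t_n,X_n,\cdot)$. Fix $u_\circ\in U$.

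\medskip\noindent\emph{Step 1. Rounding the control.}
We construct $\F_{\tau_n}$-measurable controls $v_n$ such that
\begin{equation}\label{eq:round}
\E\max_{n\le N}\Bigl|\sum_{j=1}^nh\Phi_j(v_j)-\Theta_n\Bigr|^2\le Ch^2.
\end{equation}
We keep a finitely supported measure $\nu_n$ on $U$ of mass $Mh$, with $\nu_0$ concentrated at $u_\circ$. Given $\nu_{n-1}$, add to it the occupation measure of $u$ on $[t_{n-1},t_n)$. By Carath\'eodory's theorem for cones, the sum can be replaced by a nonnegative measure with at most $M$ atoms and the same integral of $\Phi_n$. For a measurable choice, take the first sublist of atoms whose $\Phi_n$-values are linearly independent and represent this integral with nonnegative weights.

The first coordinate of $\Phi_n$ is $1$, so the new measure has mass $(M+1)h$. Its heaviest atom $v_n$ has weight at least $h$. Remove weight $h$ from that atom and call the result $\nu_n$. Then
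\[
h\Phi_n(v_n)=\nu_{n-1}(\Phi_n)-\nu_n(\Phi_n)+\int_{t_{n-1}}^{t_n}\Phi_n(u_t)\,dt.
\]
Hence the vector in \eqref{eq:round} equals $\nu_0(\Phi_0)-\nu_n(\Phi_n)+\sum_{j\le n}\zeta_j$, where
\[
\zeta_j=\nu_{j-1}(\Phi_j-\Phi_{j-1})+\int_{t_{j-1}}^{t_j}\bigl[\Phi_j(u_t)-\Phi(\underline t,X_{\underline t},u_t)\bigr]dt
\]
and $\underline t=\delta\lfloor t/\delta\rfloor$. The measure $\nu_{j-1}$ is known at time $t_{j-1}$, and $u_t$ is known at time $\underline t$. Taylor's formula therefore gives
\[
|\E[\zeta_j\mid\F_{\tau_{j-1}}]|\le Ch^2,\qquad \E|\zeta_j|^2\le Ch^3.
\]
Doob's inequality proves \eqref{eq:round}.

\medskip\noindent\emph{Step 2. The grid system.}
We build a second system $\bar\Theta(s)$, with time $s$ and clocks $\bar\tau(s)$, from the same Brownian motions. It uses steps of length $\delta'$, grouped into \emph{periods} of length $h$ on which the control is constant. Stage $n=1,\dots,N$ has two parts.
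\begin{enumerate}[(I)]
\item As long as $\bar\tau^i<\tau_{n-1}^i+\lambda^*h$ for some $i$, run a period with control $u_\circ$. We call these periods \emph{padding}.
\item Run one period $[s_n,s_n+h)$ with control $v_n$.
\end{enumerate}
Each period advances every clock by at least $\lambda_*h$, so (I) ends after a bounded number of periods. At its end $\bar\tau\ge\tau_n$. By (b), the control $v_n$ and the tests in the next stage are $\F_{\bar\tau}$-measurable when they are needed. Thus the grid system is an Euler scheme whose control is constant on periods and does not anticipate its noise. By Remark~\ref{rem:info}, its cost on $[0,T]$ is at least $V_{h,\delta'}$.

Define
\[
\Xi_n=\sum_{j=1}^n\bigl(\bar\Theta(s_j+h)-\bar\Theta(s_j)\bigr)-\Theta_n,\qquad \Xi_n^*=h+\max_{0\le j\le n}|\Xi_j|.
\]
During part (I) of stage $n$, the difference $\bar\Theta-\Theta_{n-1}$ is $\Xi_{n-1}$ plus the increments of all padding periods so far. If there have been $P$ of these, a further one is run only when $\lambda_*hP<\lambda^*h+|\Xi_{n-1}|$. So the total padding time up to stage $n$ is at most $C\Xi^*_{n-1}$. Consequently
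\begin{equation}\label{eq:gap}
\bar\tau(s)\ge\tau_n,\qquad|\bar\Theta(s)-\Theta_n|\le C\,\Xi_{n-1}^*
\end{equation}
at all step times $s\in[s_n,s_n+h]$.

\medskip\noindent\emph{Step 3. The clocks stay close.}
For $r\in[t_{n-1},t_n)$ let $s(r)$ be $s_n+r-t_{n-1}$, rounded down to a multiple of $\delta'$. For each $i$, attach to $r$ the window $[\tau_n^i,\bar\tau^i(s(r))]$. Let $\beta_r^i$ and $\omega_r^i$ be the increment and the oscillation of $B^i$ on this window. Put
\[
H_r^i=\nabla_x\Phi(t_n,X_n,v_n)e_i,\qquad\Gamma_r=C_1\Xi^*_{n-1}.
\]
We have $\tau_{n'}^i-\tau_n^i\ge\lambda_*(n'-n)h$ for $n'\ge n$, and $\Xi^*_{n-1}\ge h$. Together with \eqref{eq:gap}, this gives \eqref{eq:window} for $C_1$ large. Moreover $H^i_r$ is $\F_{\tau_n}$-measurable. By (d), Lemma~\ref{lem:window} applies to each coordinate of $H^i$ in the filtration $\HH^i$.

By \eqref{eq:gap} and Taylor's formula,
\[
\bar\Theta(s_n+h)-\bar\Theta(s_n)-h\Phi_n(v_n)
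=\int_{t_{n-1}}^{t_n}\Bigl[\sum_iH_r^i\beta_r^i+O\Bigl(\Gamma_r+\sum_i(\omega_r^i)^2\Bigr)\Bigr]dr.
\]
By \eqref{eq:win2}, both $\E(\omega_r^i)^4$ and $\E[\Gamma_r(\omega_r^i)^2]$ are at most $C\E\Gamma_r^2$. Sum over the stages, and use \eqref{eq:round} and \eqref{eq:win1} with $p=1$. We obtain
\[
\E(\Xi_n^*)^2\le Ch^2+C\int_0^{t_n}\E\Gamma_r^2\,dr\le Ch^2+Ch\sum_{j<n}\E(\Xi_j^*)^2.
\]
Gronwall's lemma yields $\E(\Xi_N^*)^2\le Ch^2$.

\medskip\noindent\emph{Step 4. The costs.}
Let $\hat s=s_N+h$. Then $\hat s-T$ is the total padding time, so $0\le\hat s-T\le C\Xi_N^*$. By this and \eqref{eq:gap}, both $\Theta_N$ and $\bar\Theta(T)$ lie within $C\Xi_N^*$ of $\bar\Theta(\hat s)$, and the clocks of both lie below $\bar\tau(\hat s)$. Two applications of \eqref{eq:cost} show that the expectations of $F+g(\mathsf X(\Theta))$ at $\Theta_N$ and at $\bar\Theta(T)$ differ by at most $C\E\Xi_N^*\le Ch$. These expectations are the costs of the two systems, and \eqref{eq:key} follows.
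\end{proof}

\begin{example}
The exponent $1$ is optimal. Take $X=W$ in dimension one, $U=\{-1,1\}$, $f=u\sin x$ and $g=0$. Then
\[
J(u)-V=\E\int_0^T\bigl(|\sin W_t|+u_t\sin W_t\bigr)dt.
\]
For small $h$, a period which starts with $|W_{t_n}|\le\sqrt h$ contributes at least $ch^{3/2}$, whichever constant control is used. This event has probability at least $c\sqrt h$. Summing over the $N$ periods gives $V_h-V\ge ch$.
\end{example}

When $U$ is finite we can give each control value its own clock. Then neither (ii) nor (iii) is needed for the following bound.

\begin{theorem}\label{thm:deg}
Assume \textnormal{(i)}, and let $U$ have $K$ elements. Then $0\le V_h-V\le C\sqrt{Kh}$, where $C$ does not depend on $h$, $x$ or $K$.
\end{theorem}
\begin{proof}
Since $V_h-V\le C$, we may assume $Kh\le1$. By adding a coordinate we may assume $f=0$. Let $B^i$, $i\in U$, be independent copies of $W$; facts (a)--(d) hold for these as well. Choose $\delta$ dividing $h$ and a control on the $\delta$-grid, given by functions of the past states, with cost at most $V+h$. Realize its state $X$ as follows: while the control equals $i$, only the clock $\tau^i$ runs, at unit speed, and $B^i$ drives the equation. After time $T$ use any fixed control.

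Cut the axis of each clock into cells $[jh,(j+1)h)$. Number the cells $n=0,1,\dots$ in the order in which the reference starts to use them. Suppose that cell $n$ belongs to the control value $v_n$, is started at time $\eta_n$, and is finished at time $\eta_n'\le\infty$. At any time at most $K$ cells are started and unfinished. Therefore
\begin{equation}\label{eq:cells}
t_n-Kh\le\eta_n\le t_n,\qquad\sum_{n<N}(\eta_n'\wedge T-\eta_n)\le KT.
\end{equation}
On $[t_n,t_{n+1})$ the grid system $\bar X$ uses the control $v_n$ and the noise of cell $n$. The variables $\eta_n,v_n,X_{\eta_n}$ are determined by the cells $0,\dots,n-1$. So the grid system does not anticipate its noise, and its cost is at least $V_h$.

Let $\mu_j,\Sigma_j$ be the coefficients at $(\eta_j,X_{\eta_j},v_j)$, and let $\Delta_j$ be the Brownian increment over cell $j$. For $n\le N$ put $\hat X_n=x+\sum_{j<n}(\mu_jh+\Sigma_j\Delta_j)$. The difference $X_{\eta_n}-\hat X_n$ has two parts. The first comes from freezing the coefficients in the reference equation on $[0,\eta_n]$. Each cell is used for a total time at most $h$. By It\^o's isometry in the reference filtration, Doob's inequality and \eqref{eq:cells}, this part has second moment at most
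\[
Ch\sum_{j<n}\E\sup_{\eta_j\le t\le\eta_j'\wedge T}\bigl(t-\eta_j+|X_t-X_{\eta_j}|^2\bigr)\le CKh.
\]
The second comes from the portions of cells still unused at time $\eta_n$, whose total length is at most $Kh$. By (a) it is conditionally Gaussian, with mean and covariance $O(Kh)$. Thus $\E|X_{\eta_n}-\hat X_n|^2\le CKh$.

Now $\hat X$ is also a sum of integrals in the filtration of the grid system. It\^o's isometry in that filtration gives
\[
\E|\bar X_{t_n}-\hat X_n|^2\le CKh+Ch\sum_{j<n}\E|\bar X_{t_j}-X_{\eta_j}|^2.
\]
By Gronwall's lemma and \eqref{eq:cells}, $\E|\bar X_T-X_T|^2\le CKh$. Since $g$ is Lipschitz, the theorem follows.
\end{proof}

\begin{example}
The exponent $1/2$ is optimal for a bound uniform in $x$. Take $U=\{0,1\}$, $dX=u\,dW$, $f=(1-u)\min(|x|,1)$ and $g=|x|$. Then $V=|x|$, attained by moving until $X$ hits zero. Let $x=\sqrt h\le1$, and consider a grid control which is a function of the past states. If it never moves, its cost exceeds $V$ by $T\sqrt h$. Otherwise, since $|X|$ is a submartingale, the excess is at least $\sqrt h\,(\E|1+W_1|-1)$.
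\end{example}

\section{The Heston control model}\label{sec:heston}

We turn to the system of \cite{BBD},
\begin{equation}\label{eq:heston}
\begin{cases}
dS=\mu S\,dt+S\sqrt{uY}\,dW_1,\\
dY=k(\theta-Y)\,dt+\sigma\sqrt Y\,dW_2,
\end{cases}
\qquad d\langle W_1,W_2\rangle=\rho\,dt.
\end{equation}
Here $\mu\in\R$, the constants $k,\theta,\sigma,S_0,Y_0$ are positive, $U=[a,b]$ with $0<a<b$, and $J(u)=\E g(S_T)$. The dynamic programming equation in \cite{BBD} corresponds to $\rho=0$. The values $V$ and $V_h$ are defined as before. Constants may now depend on all the data, including the initial point.

\begin{theorem}\label{thm:heston}
Let $g$ have a locally Lipschitz derivative on $(0,\infty)$. Assume one of the following:
\begin{enumerate}[\rm(1)]
\item $\rho=0$ and $s^2|g''(s)|\le C(1+s)$;
\item $|\rho|<1$, $2k\theta>\sigma^2$ and $s|g'(s)|+s^2|g''(s)|\le C$.
\end{enumerate}
Then $0\le V_h-V\le Ch$.
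\end{theorem}
\begin{proof}
Put $\kappa=k\theta$, $X_t=\log S_t+\mu(T-t)$, $x=X_0$, $G(z)=g(e^z)$ and $q=\frac12(G''-G')$. It\^o's formula gives
\begin{equation}\label{eq:J}
J(u)=G(x)+\E\int_0^Tu_tY_t\,q(X_t)\,dt.
\end{equation}
In case (1) we apply it conditionally on $W_2$, after writing $g$ as a difference of convex functions. All terms are integrable because $\E[e^{X_t}\mid W_2]=e^x$.

\medskip\noindent\emph{Step 1. Business time.}
Extend the system past $T$ with a fixed control. The function $r=\int_0^tY$ increases strictly to infinity. We call it business time and denote its inverse by $t(r)$. Arguments in parentheses will refer to business time. The system becomes
\begin{equation}\label{eq:business}
\begin{gathered}
X(r)=x+Z^1(r)-\frac12\int_0^ru(s)\,ds,\\
Y(r)=Y_0+Z^2(r)-kr+\kappa t(r),\qquad t(r)=\int_0^r\frac{ds}{Y(s)},
\end{gathered}
\end{equation}
where $Z$ is a continuous martingale with the uniformly elliptic covariance rate
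\[
A(u)=\begin{pmatrix}u&\rho\sigma\sqrt u\\ \rho\sigma\sqrt u&\sigma^2\end{pmatrix}.
\]
For every control $Z^2/\sigma$ is a Brownian motion. Since $1/y$ is decreasing, the second line of \eqref{eq:business} has a pathwise unique nonnegative solution. So $(Y,t)$ is an adapted functional of $Z^2$. Let $R$ be the business time at which $t(R)=T$.

We may approximate any control in $L^1(\one_{\{r\le R\}}dr\,d\PP)$ by adapted controls which are constant on the intervals of a deterministic business time grid. The costs converge. In case (2) this holds because $G$ is Lipschitz. In case (1) it follows from \eqref{eq:J} and Scheff\'e's lemma, since $\E\int_0^Re^{X(r)}dr=e^x\E R$ for every control. As $A(u)$ is invertible, such a step control is a function of the past of $Z$.

Choose one with cost at most $V+h$. Use Lemma~\ref{lem:MW} for the matrices $A(u)$, put $M=m+2$, and realize this reference system by
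\[
\Phi(u)=\bigl(1,\lambda_1(A(u)),\dots,\lambda_m(A(u)),u\bigr),\quad
\Theta(r)=\int_0^r\Phi(u(s))\,ds,\quad Z(r)=\mathsf B(\tau(r)).
\]
Here $\tau(r)$ consists of the $m$ middle coordinates of $\Theta(r)$.

\medskip\noindent\emph{Step 2. The grid system.}
The vector $\bar\Theta$ of the grid system moves with velocity $\Phi(v)$ while its control is $v$. Its variables $\bar X,\bar Y,\bar t,\bar R$ are defined by \eqref{eq:business} from $\bar Z=\mathsf B(\bar\tau)$. Its first $N$ periods end when $\bar t$ reaches $t_1,\dots,t_N$, and later periods have business length $h$. Every period has business length at most
\[
\Delta=h\Bigl(1+\max_{r\le\bar R}\bar Y(r)\Bigr).
\]
Since $\bar Y$ has the law of $Y$, we have $\|\Delta\|_p\le C_ph$ for all $p<\infty$.

To choose the controls we keep a pointer $r$ into the reference trajectory and two measures $\nu,\pi$ on $U$, all initially zero. The measure $\nu$ records the controls still to be copied, and $\pi$ records padding. Each period proceeds as follows.
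\begin{enumerate}[(I)]
\item Reduce $\nu$ to at most $M$ atoms without changing $\nu(\Phi)$. Use its heaviest atom $v$ as the control, or $v=a$ if $\nu=0$.
\item During the period advance the pointer at unit speed, as long as $\tau(r)$ stays below the value of $\bar\tau$ at the start of the period. After that the pointer waits.
\item Let $l$ be the length of the period and $l'=\min(l,\nu\{v\})$. Remove mass $l'$ at $v$ from $\nu$, and add mass $l-l'$ at $v$ to $\pi$. Then add to $\nu$ the occupation measure of the controls passed by the pointer.
\end{enumerate}
By (b) and (c) this rule does not anticipate the noise of the grid system. By Remark~\ref{rem:info}, $\E G(\bar X(\bar R))\ge V_h$.

Let $\ell$ be the business time of the grid system minus the pointer. Between periods,
\[
\bar\Theta-\Theta(r)=\pi(\Phi)-\nu(\Phi),\qquad \ell=\pi(U)-\nu(U).
\]
The mass of $\nu$ can increase in a period only if $l'<l$, which requires $\nu(U)<M\Delta$ at its start. So $\nu(U)\le(M+1)\Delta$ always. The lag $\ell$ increases only in a period in which the pointer waits. At the start of such a period $\bar\tau^i-\tau^i(r)\le\lambda^*\Delta$ for some $i$, and hence $\lambda_*\pi(U)\le\lambda^*(\Delta+\nu(U))$. It follows that $\ell\le C\Delta$ always, and then also $\pi(U)\le C\Delta$.

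Let $\bar r(r)$ be the first business time at which the pointer reaches $r$. We have proved
\begin{equation}\label{eq:hgap}
\tau(r)\le\bar\tau(\bar r(r)),\qquad|\bar\Theta(\bar r(r))-\Theta(r)|\le C\Delta\qquad\text{for all }r.
\end{equation}

\medskip\noindent\emph{Step 3. Case \textnormal{(1)}.}
Here we take $e_1=(1,0)$, $e_2=(0,\sigma)$ and clock speeds $(u,1)$. Then $\bar Z^2=Z^2$, so $\bar R=R$, and $R$ and $\Delta$ are functions of $B^2$. The two terminal states are the values of $x+B^1(s)-s/2$ at $s=\tau^1(R)$ and $s=\bar\tau^1(R)$. Given $B^2$, these are bounded stopping times, and by \eqref{eq:hgap} they differ by at most $C\Delta$. Since $|q(z)|\le C(1+e^z)$, It\^o's formula shows that the costs differ by at most $C(1+e^x)\E\Delta\le Ch$.

\medskip\noindent\emph{Step 4. Case \textnormal{(2)}: the two calendars.}
Now $\bar Y$ and $Y$ may differ, and so may the horizons $\bar R$ and $R$. Let $\hat R=\bar r(R)$, which is a stopping time of the grid system. By \eqref{eq:cost} and \eqref{eq:hgap}, $|\E G(\bar X(\hat R))-\E G(X(R))|\le Ch$. By It\^o's formula,
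\[
|\E G(\bar X(\bar R))-\E G(\bar X(\hat R))|\le C\E|\bar R-\hat R|.
\]
Since $R$ and $\bar R$ have the same law, $\E(\hat R-\bar R)=\E(\hat R-R)\le Ch$. So it suffices to prove
\begin{equation}\label{eq:goal}
\E(\bar R-\hat R)^+\le Ch.
\end{equation}

Put
\[
D(r)=\bar t(\bar r(r))-t(r),\quad\beta(r)=\bar Z^2(\bar r(r))-Z^2(r),\quad\tilde Y(r)=\bar Y(\bar r(r)).
\]
As $\bar r(r)\ge r$, equation \eqref{eq:business} gives $\tilde Y\le Y+\beta+\kappa D$. At business time $\hat R$, the grid system has calendar time $D^-:=\max(-D(R),0)$ left before $T$. The calendar drift of its variance is at most $\kappa$. Hence
\[
\E(\bar R-\hat R)^+\le\E\Bigl[\tilde Y(R)D^-+\frac\kappa2(D^-)^2\Bigr]\le\E[Y_TD^-]+\frac{\E\beta(R)^2}{2\kappa}.
\]
The last term is $O(h)$ by \eqref{eq:hgap}.

The calendar of the grid system also advances while the pointer waits. This and the convexity of $1/y$ give, in the sense of measures,
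\[
dD\ge\Bigl(\frac1{\tilde Y}-\frac1Y\Bigr)dr\ge-\frac{\beta+\kappa D}{Y^2}\,dr.
\]
Recall that $Y>0$ under the Feller condition. With $\mathcal E(r)=\exp(\kappa\int_0^rY(s)^{-2}ds)$ we get
\[
D^-\le\frac1{\mathcal E(R)}\Bigl|\int_0^R\mathcal E\,\beta\,Y^{-2}dr\Bigr|.
\]
Let $y_j=2^{-j}Y_0$, $\chi_0=\one_{\{Y>y_1\}}$, and $\chi_j=\one_{\{y_{j+1}<Y\le y_j\}}$ for $j\ge1$. Let $L_0=R$. For $j\ge1$ let $L_j$ be the last business time in $[0,R]$ at which $Y\le y_j$. Define
\[
\xi_j=\sup_{r\le R}\Bigl|\int_0^r\chi_j\,\beta\,Y^{-2}ds\Bigr|,\qquad w_j=Y_T\frac{\mathcal E(L_j)}{\mathcal E(R)}\le Y_T,
\]
with $w_j=0$ if there is no such time. Since $\mathcal E$ is increasing, integration by parts on $[0,L_j]$ gives
\begin{equation}\label{eq:sum}
Y_TD^-\le2\sum_{j\ge0}\xi_jw_j.
\end{equation}

\medskip\noindent\emph{Step 5. Case \textnormal{(2)}: small variance.}
Let $\gamma=2\kappa/\sigma^2-1>0$ and $\psi(y)=(y_j+y)^{-\gamma}$. Then
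\[
\tfrac12\sigma^2y\psi''+(\kappa-ky)\psi'\le-\gamma\kappa y_j(y_j+y)^{-\gamma-2}+\gamma k\psi.
\]
Let $T_j$ be the first calendar time at which $Y\le y_j$, and let $O_j=\int_0^T\one_{\{Y_t\le y_j\}}dt$. It\^o's formula for $e^{-\gamma kt}\psi(Y_t)$ gives $\PP(T_j\le T)\le Cy_j^\gamma$. It also gives $\E O_j\le Cy_j$, uniformly in the starting point. By the Markov property, $\E O_j^p\le C_py_j^{p+\gamma}$ for integers $p\ge1$. Summing over $j$, we see that $\int_0^Tdt/Y_t$ has moments of all orders.

To estimate $\xi_j$, apply Lemma~\ref{lem:window} to each $B^i$, with the windows in \eqref{eq:hgap}, $\Gamma=C\Delta$ and $H=\chi_jY^{-2}\one_{\{r\le R\}}$, and let $s_0\to\infty$. The variable $Q=\int H^2dr=\int_0^T\chi_jY_t^{-3}dt$ satisfies $\|Q\|_p\le C_py_j^{-2}$. H\"older's inequality and \eqref{eq:win2} give
\[
\E\Bigl(\int H^2\omega^2dr\Bigr)^p\le\bigl(\E Q^{2p-1}\bigr)^{1/2}\Bigl(\E\int H^2\omega^{4p}dr\Bigr)^{1/2}
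\le C_p\bigl(\E Q^{2p-1}\,\E[Q\Gamma^{2p}]\bigr)^{1/2}.
\]
The right side is at most $C_p(hy_j^{-2})^p$. So \eqref{eq:win1} yields
\begin{equation}\label{eq:xi}
\|\xi_j\|_p\le C_p\,h/y_j\qquad(j\ge0,\ p<\infty).
\end{equation}

To estimate $w_j$ for $j\ge1$, consider the positive local martingale
\[
\mathcal M_t=Y_t\exp\Bigl(kt-\kappa\int_0^t\frac{ds}{Y_s}\Bigr)
=Y_0\exp\Bigl(\sigma\int_0^t\frac{dW_2}{\sqrt{Y_s}}-\frac{\sigma^2}2\int_0^t\frac{ds}{Y_s}\Bigr).
\]
The oscillation $\Omega$ of $\log\mathcal M$ on $[0,T]$ is in $L^2$. On $\{T_j\le T\}$ put $m_t=\min_{[T_j,t]}\mathcal M$. Since $Y(L_j)\le y_j$, we have $w_j\le y_j\mathcal M_T/m_T$. The process $m$ moves only when $\mathcal M=m$, so $d(\mathcal M/m)=m^{-1}d\mathcal M-d\log m$. Localization and Fatou's lemma give
\begin{equation}\label{eq:w}
\E w_j\le y_j\,\E\bigl[\one_{\{T_j\le T\}}(1+\Omega)\bigr]\le Cy_j^{1+\gamma/2}.
\end{equation}
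The final bound holds for $j=0$ as well, after enlarging $C$.

Choose $\alpha\in(0,1)$ so small that $\epsilon=(1+\gamma/2)(1-\alpha)-1>0$. From $w_j\le Y_T$, \eqref{eq:xi} and \eqref{eq:w},
\[
\E[\xi_jw_j]\le(\E w_j)^{1-\alpha}\bigl(\E[Y_T\xi_j^{1/\alpha}]\bigr)^\alpha\le Ch\,y_j^\epsilon.
\]
Summing in \eqref{eq:sum} gives $\E[Y_TD^-]\le Ch$. This proves \eqref{eq:goal} and the theorem.
\end{proof}

\begin{example}\label{ex:heston}
Let $\rho=0$, and choose $g$ so that
\[
\tfrac12s^2g''(s)=\frac{(s-1)^+}a-\frac{(s-1)^-}b.
\]
Then case (1) applies, and $uq(z)=e^z-1+(u-a)q^+(z)+(b-u)q^-(z)$. By \eqref{eq:J},
\[
J(u)=G(x)+(e^x-1)\E R+\E\int_0^TY_t\bigl[(u_t-a)q^+(X_t)+(b-u_t)q^-(X_t)\bigr]dt.
\]
The last term is nonnegative. It is $O(\epsilon)$ for a Lipschitz feedback equal to $a$ on $\{X\ge\epsilon\}$ and to $b$ on $\{X\le-\epsilon\}$. Hence it equals $J(u)-V$. An optimal control must be $a$ when $X>0$ and $b$ when $X<0$. Since $X$ is a time-changed Brownian motion with drift, such a control switches infinitely often once $X$ reaches zero.

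Now let $u$ be a grid control and let $h$ be small. Condition on $W_2$, on the event that $Y_0/2\le Y\le2Y_0$ throughout $[0,T]$; this event has positive probability. The clock of $X$ then has speed between two positive constants. So the expected time spent by $X$ in $[-\sqrt h,\sqrt h]$ before $T/2$ is at least $c\sqrt h$. From any such position, $|X|\le2\sqrt h$ at the next grid time with probability at least $c$. Therefore, conditionally,
\[
h\sum_{n<N}\PP\bigl(|X_{t_n}|\le2\sqrt h\bigr)\ge c\sqrt h.
\]
In the second half of a period which starts with $|X_{t_n}|\le2\sqrt h$, both $q^+(X_t)$ and $q^-(X_t)$ have conditional mean at least $c\sqrt h$. The period thus contributes at least $ch^{3/2}$, whichever constant control is used. Together with Theorem~\ref{thm:heston}, this gives
\[
ch\le V_h-V\le Ch.
\]
\end{example}

\section{Concluding comments}

The restriction to piecewise constant controllers proposed in \cite{BBD} is not exact in general. Under the hypotheses of Theorem~\ref{thm:heston} its price is $O(h)$, and this order is attained. The same bound holds for every problem satisfying (i)--(iii), however irregular its optimal feedback may be. With Lipschitz data, no ellipticity and finitely many control values, the optimal uniform order is $h^{1/2}$.

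We have not determined the rate under hypothesis (i) alone when $U$ is infinite. Nor have we determined it for the correlated Heston model when $2k\theta\le\sigma^2$ or $|\rho|=1$.

\end{document}
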